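\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\mean}{mean}

\title{Oscillation of the Estimated Rank in\\ Sparse Approximation of Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Navasca estimate the rank of a tensor by fitting $R$ normalized rank-one components with an $l_1$ penalty on the weights and counting the weights that survive. We ask how this count depends on the penalty when the problem is solved to global optimality. For matrices it can only fall as the penalty grows. For $n\times n\times n$ tensors we show that this remains true for $R\le2$ and fails from $R=3$ on. Every finite sequence of integers greater than one occurs as the estimated ranks of some tensor at increasing penalties. The largest possible number of jumps is $2^{\Theta(n\min\{R,n^3\})}$. On an open set of tensors, the estimate swings this often between $2k$ and $3k$, where $k$ has order $\min\{R,n^3\}$. In particular, nuclear norm denoising of a tensor with $n^3$ entries can change the number of components $2^{\Theta(n^4)}$ times.
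\end{abstract}

\section{Introduction}

The SVD gives a transparent way to choose the rank of a matrix. Penalizing the sum of the singular values with weight $\lambda$ removes those that do not exceed $\lambda$ \cite{CCS}, so the selected rank is a staircase that descends as $\lambda$ grows. For tensors, the rank is NP-hard to compute \cite{HL}, and best low-rank approximations need not exist \cite{SL}. To address both difficulties, Wang and Navasca \cite{WN} proposed the problem
\begin{equation}\label{cp}
\min_{\bm\alpha,\mathbf X,\mathbf Y,\mathbf Z}\ \frac12\Big\|\A-\sum_{r=1}^R\alpha_r\,\mathbf x_r\circ\mathbf y_r\circ\mathbf z_r\Big\|_F^2+\lambda\|\bm\alpha\|_1
\quad\text{s.t. }\|\mathbf x_r\|=\|\mathbf y_r\|=\|\mathbf z_r\|=1 .
\end{equation}
They showed that a global minimizer exists, and they report the number $\hat R$ of nonzero weights as the estimated rank. Their first experiment plots $\hat R$ against $\lambda$ and finds a downward trend, which they explain heuristically by the decrease of $\|\bm\alpha\|_1$.

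We ask \emph{what this curve can look like, and how often it can turn around, when \eqref{cp} is solved exactly.} The question matters for tuning. A bisection on $\lambda$ for a target rank presumes monotonicity, and a method that follows the solution path must pass through every jump.

The closest earlier results concern piecewise linear paths. With the factor matrices frozen, \eqref{cp} is a Lasso problem in $R$ variables. Mairal and Yu \cite{MY} proved that, under a full rank assumption, such a path has $(3^R+1)/2$ segments in the worst case. G\"artner, Jaggi and Maria \cite{GJM} had obtained exponentially long paths for support vector machines from Goldfarb's cube. That cube is one of the deformed products used by Amenta and Ziegler \cite{AZ} to construct polytopes with large shadows. In all of these works the design matrix or the constraints are chosen adversarially. Problem \eqref{cp} offers no such freedom, since its only datum is $\A$. For tensors, decompositions of least $l_1$ weight and their lengths are studied in \cite{De,FL,BFZ}, but we know of no bounds on how often that length changes with $\lambda$.

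\subsection{Contributions}
Our results for $\A\in\R^{n\times n\times n}$ are the following.
\begin{enumerate}
\item We determine which patterns occur. Once $\hat R\le1$, it never rises again (Theorem \ref{mono}). Above that level anything is possible: every sequence of integers between $2$ and $R$ with sum at most $cn^3$ occurs at increasing values of $\lambda$ (Theorem \ref{pattern}).
\item We determine the worst-case number of jumps, up to the constant in the exponent. For every $R\ge3$ it is $2^{\Theta(n\min\{R,n^3\})}$ (Theorem \ref{main}). For $R\le n^3$ the exponent is thus the number of \emph{parameters} in \eqref{cp}, whereas for the Lasso it is the number of weights. Three components already allow $2^{\Theta(n)}$ jumps. The lower bound holds on an open set of tensors, and every swing changes the estimate by a factor $3/2$.
\item We give a method for embedding parametric linear programs into \eqref{cp}. It uses tensors whose best rank-one approximations form a torus. A bounded number of extra coordinates doubles a frequency on this torus, so each component can choose among exponentially many positions.
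\end{enumerate}

\subsection{Organization}
Section 2 fixes notation. Section 3 relates $\hat R$ to the nuclear norm and proves the upper bound. Section 4 constructs the tensors and the embedding. Section 5 treats prescribed patterns and the case $R=3$. Section 6 proves the general lower bound, and Section 7 concludes.

\section{Notation}

Tensors are real and are written in calligraphic letters. Let $\mathbb S$ be the compact manifold of tensors $\mathbf x\circ\mathbf y\circ\mathbf z$ with unit factors. The spectral norm is $\|\T\|_\sigma=\max_{\cU\in\mathbb S}\langle\T,\cU\rangle$. The points where it is attained are the \emph{maximizers} of $\T$. Its dual is the nuclear norm
\[
\|\B\|_*=\min\Big\{\sum_r\alpha_r:\ \B=\sum_r\alpha_r\cU_r,\ \alpha_r>0,\ \cU_r\in\mathbb S\Big\}.
\]
A decomposition attaining this minimum is \emph{nuclear}, and the least number of terms in one is the \emph{nuclear rank}. In $\R^{n\times n\times n}$ the nuclear rank is at most $n^3$ \cite[Propositions 3.1 and 4.3]{FL}. If $\langle\T,\B\rangle=\|\T\|_\sigma\|\B\|_*$, then every term of a nuclear decomposition of $\B$ is a maximizer of $\T$.

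We write $G=(\R/2\pi\mathbb Z)^3$, with points $g=(\omega,\theta,\psi)$. For a finite set $\Omega=-\Omega$ of integer vectors, $\Phi(\Omega)$ is the space of real trigonometric polynomials with frequencies in $\Omega$. In one variable, those of degree at most $D$ interpolate uniquely at any $2D+1$ distinct points. A smooth function has a \emph{nondegenerate maximum} if its maximum set is a compact submanifold and its Hessian is negative definite on the normal spaces.

\section{The estimated rank}

A term of \eqref{cp} can be split into equal copies at no cost. We therefore define $\hat R(\lambda)$ as the least number of nonzero weights in a global minimizer. Let $v_R(\lambda)$ be the optimal value. For $\lambda>0$, let $\B_\lambda$ be the unique solution of
\begin{equation}\label{prox}
\min_\B\ \tfrac12\|\A-\B\|_F^2+\lambda\|\B\|_* ,
\end{equation}
and let $\rho(\lambda)$ be its nuclear rank. As for any norm, $\B_\lambda$ is a $1$-Lipschitz function of $\A$ and is characterized by
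\begin{equation}\label{kkt}
\|\A-\B_\lambda\|_\sigma\le\lambda,\qquad \langle\A-\B_\lambda,\B_\lambda\rangle=\lambda\|\B_\lambda\|_* .
\end{equation}
The first lemma reduces our question to the function $\rho$. It rests on the known principle that an unused component certifies optimality for the convex problem; see \cite{HV}.

\begin{lemma}\label{cap}
We have $\hat R(\lambda)=\min\{R,\rho(\lambda)\}$. Moreover, $v_k(\lambda)=v_{k+1}(\lambda)$ if and only if $\rho(\lambda)\le k$.
\end{lemma}
\begin{proof}
The objective of \eqref{cp} is at least that of \eqref{prox} at the fitted tensor $\B$, with equality exactly for nuclear decompositions, up to signs and zero terms. So if $R\ge\rho(\lambda)$, the two optimal values agree and $\hat R(\lambda)=\rho(\lambda)$.

Suppose that a minimizer of \eqref{cp} has a zero weight. Replacing that term by a small multiple of any $\cU\in\mathbb S$ shows that $\|\A-\B\|_\sigma\le\lambda$. Rescaling $\bm\alpha$ gives the equality in
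\[
\langle\A-\B,\B\rangle=\lambda\|\bm\alpha\|_1\ge\lambda\|\B\|_*\ge\langle\A-\B,\B\rangle .
\]
Hence $\B=\B_\lambda$, the decomposition is nuclear, and $\rho(\lambda)\le R-1$. This proves the first claim. If $v_k=v_{k+1}$, then a minimizer with $k$ terms, extended by a zero term, is a minimizer for $R=k+1$. The second claim follows.
\end{proof}

\begin{theorem}\label{mono}
If $\rho(\lambda)\le1$, then $\rho(\lambda')\le\rho(\lambda)$ for all $\lambda'>\lambda$. In particular, $\hat R$ is nonincreasing when $R\le2$.
\end{theorem}
\begin{proof}
Write $\B_\lambda=\alpha\cU$ with $\alpha\ge0$ and $\cU\in\mathbb S$. Then $\|\A\|_\sigma\le\lambda+\alpha$, so $\B_{\lambda'}=0$ for $\lambda'\ge\lambda+\alpha$. For $\lambda<\lambda'<\lambda+\alpha$, the tensor $(\alpha+\lambda-\lambda')\cU$ has residual $\A-\B_\lambda+(\lambda'-\lambda)\cU$. It therefore satisfies \eqref{kkt} at $\lambda'$.
\end{proof}

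For the upper bound we use effective quantifier elimination \cite{Re}, \cite[Theorem 14.16]{BPR}, in the following form. Consider a formula with one block of $N$ existential quantifiers, at most two free variables, and $s$ real polynomials of degree at most $d$, where $d\ge2$. It is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $(sd)^{O(N)}$.

\begin{theorem}\label{upper}
There is an absolute constant $C$ such that, for every $\A\in\R^{n\times n\times n}$, the function $\hat R$ is locally constant outside a set of at most $2^{Cn\min\{R,n^3\}}$ points.
\end{theorem}
\begin{proof}
Let $E_k=\{(\lambda,v):\lambda>0,\ v_k(\lambda)\le v\}$. Absorb signs into the factors, write $\alpha_r=\beta_r^2$, and combine the normalizations into one sum of squares. Then $E_k$ is defined by $(3n+1)k$ existential quantifiers and three polynomials of degree at most $10$. It has a quantifier-free description by $2^{O(n(k+1))}$ polynomials of degree $2^{O(n(k+1))}$.

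By Lemma \ref{cap}, $\rho(\lambda)>k$ exactly when $(\lambda,v)\in E_{k+1}\setminus E_k$ for some $v$. After eliminating the single variable $v$, this set of $\lambda$ is described by univariate polynomials obeying bounds of the same form. So it has $2^{O(n(k+1))}$ boundary points. Summing over $k<\min\{R,n^3\}$ completes the proof.
\end{proof}

\section{Tensors with a torus of maximizers}

Our examples have the form $\A=\T+\delta\cH$ with $\delta$ small, and $\lambda$ is close to $\|\T\|_\sigma=1$. The fitted components then lie near the maximizers of $\T$. We first construct $\T$, and then show that $\cH$ can encode a finite problem.

\subsection{The construction}
We need a standard perturbation fact, the Lyapunov--Schmidt reduction.

\begin{lemma}\label{red}
Let $\T$ have a nondegenerate maximum on $\mathbb S$, with value $1$ and maximum set $O$. For small $\E$ there is an embedding $\iota_\E:O\to\mathbb S$, depending smoothly on $\E$ and with $\iota_0$ the inclusion, such that all maximizers of $\T+\E$ lie in $\iota_\E(O)$ and
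\begin{equation}\label{taylor}
\langle\T+\E,\iota_\E(\cU)\rangle=1+\langle\E,\cU\rangle+O(\|\E\|_F^2)
\end{equation}
in the $C^2$ norm with respect to $\cU\in O$. Suppose also that a group of orthogonal changes of the three factors fixes $\T$ and $\E$ and is transitive on $O$. Then $\iota_\E$ is equivariant, and $\T+\E$ has a nondegenerate maximum along $\iota_\E(O)$.
\end{lemma}
\begin{proof}
Take a tubular neighborhood of $O$ made of small geodesic normal discs, on which $\langle\T,\cdot\rangle$ is uniformly concave. For small $\E$, this neighborhood contains all maximizers of $\T+\E$. By the implicit function theorem, the disc at $\cU$ has a unique maximum point $\iota_\E(\cU)$, which is smooth in $(\E,\cU)$. Since $\T$ is critical on $O$, Taylor expansion in $\E$ gives \eqref{taylor}. In the invariant case, uniqueness gives equivariance. So $\T+\E$ is constant on $\iota_\E(O)$, and its Hessian is still negative definite along the discs.
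\end{proof}

We may also enlarge a factor space by an orthogonal summand and extend $\T$ by zero. If the unit factor has component $\mathbf x'$ in the new summand, the objective is multiplied by $(1-\|\mathbf x'\|^2)^{1/2}$. Such \emph{padding} preserves the maximizers and their nondegeneracy.

Let $U_0=\R$, and for $s>0$ let $U_s=\mathbb C$, viewed as a Euclidean plane. For $\kappa\in(\frac12\mathbb Z)^3$, form the real tensor product
\[
V_\kappa=U_{|\kappa_1|}\otimes U_{|\kappa_2|}\otimes U_{|\kappa_3|},\qquad \mathbf e_\kappa=1\otimes1\otimes1 .
\]
A \emph{translation} $g\in\R^3$ multiplies the $j$th factor by $e^{i|\kappa_j|g_j}$. The $j$th \emph{reflection} conjugates the $j$th factor. The vectors fixed by all three reflections are the multiples of $\mathbf e_\kappa$, and $\langle\mathbf e_\kappa,g\mathbf e_\kappa\rangle=\prod_j\cos\kappa_jg_j$.

Call a set \emph{symmetric} if it is closed under changing the sign of any one coordinate. For a finite symmetric set $\Lambda$, the space $V(\Lambda)=\bigoplus_{\kappa\in\Lambda,\,\kappa\ge0}V_\kappa$ has dimension $|\Lambda|$. Put
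\[
\Lambda_1^0=\{(\pm\tfrac12,\pm\tfrac12,0)\},\quad
\Lambda_2^0=\{(0,\pm\tfrac12,\pm\tfrac12)\},\quad
\Lambda_3^0=\{(\pm\tfrac12,0,\pm\tfrac12)\},
\]
and consider finite symmetric sets with $\Lambda_i^0\subseteq\Lambda_i\subset\Lambda_i^0+\mathbb Z^3$. We call $\T\in V(\Lambda_1)\otimes V(\Lambda_2)\otimes V(\Lambda_3)$ a \emph{torus tensor} if:
\begin{itemize}
\item it is invariant under translations and reflections;
\item it has a nondegenerate maximum on $\mathbb S$ with value $1$;
\item its maximizers are the translates $\cU(g)=g\mathbf x\circ g\mathbf y\circ g\mathbf z$, where the component of $\mathbf x$, $\mathbf y$ or $\mathbf z$ in each block $V_\kappa$ is a nonzero multiple of $\mathbf e_\kappa$.
\end{itemize}
Its \emph{kernel} $K$ is defined by $K(g-g')=\langle\cU(g),\cU(g')\rangle$, and we write $K_z=K(\cdot-z)$.

The kernel is a product of three positive combinations of the functions $\prod_j\cos\kappa_jg_j$. So it is even in each variable, and its Fourier coefficients are positive on $\Omega=\Lambda_1+\Lambda_2+\Lambda_3\subset\mathbb Z^3$ and zero elsewhere. Consequently
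\begin{equation}\label{span}
\{\langle\cH,\cU(\cdot)\rangle:\ \cH\text{ a tensor}\}=\operatorname{span}\{K_z:z\in G\}=\Phi(\Omega).
\end{equation}
Since $\Omega\supseteq\{-1,0,1\}^3$, the map $\cU$ embeds $G$ in $\mathbb S$. A matrix $(K(z-z'))_{z,z'\in I}$ is nonsingular exactly when the evaluations at the points of $I$ are independent on $\Phi(\Omega)$.

For a finite symmetric $\Gamma\subset\mathbb Z^3$ containing $0$, we say that $\T$ has \emph{type} $\Gamma$ if $\Lambda_i=\Lambda_i^0+\Gamma$ for all $i$. Its three dimensions are then at most $4|\Gamma|$, and its frequency set is
\[
\Omega(\Gamma)=\{-1,0,1\}^3+\Gamma+\Gamma+\Gamma .
\]
Write $\Gamma\preceq\Gamma'$ if $\Gamma'$ arises from $\Gamma$ by finitely many steps of the following kind: adjoin a standard basis vector, or a sum of two elements already present, together with all its sign changes. The next lemma shows that frequencies can be added with almost no effect on the kernel.

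\begin{lemma}\label{grow}
There is a torus tensor of type $\{0\}$ with kernel $\prod_j\cos^2(g_j/2)$. If $K$ is the kernel of a torus tensor of type $\Gamma$ and $\Gamma\preceq\Gamma'$, then $K$ is a uniform limit of kernels of torus tensors of type $\Gamma'$.
\end{lemma}
\begin{proof}
Identify the spaces $V(\Lambda_i^0)$ with $2\times2$ matrices and take the invariant form $\operatorname{tr}(\mathbf{XYZ})$, the matrix multiplication tensor. On matrices of unit Frobenius norm it is at most the operator norm of any one argument. So its maximum is $1$, attained exactly at the tensors $\mathbf{ab}^T\circ\mathbf{bc}^T\circ\mathbf{ca}^T$ with unit $\mathbf a,\mathbf b,\mathbf c$. These form one orbit. Near the point where all three matrices equal $\operatorname{diag}(1,0)$, the form is, to second order,
\[
1-\tfrac12\big[(X_{12}-Y_{21})^2+(Y_{12}-Z_{21})^2+(Z_{12}-X_{21})^2+X_{22}^2+Y_{22}^2+Z_{22}^2\big].
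\]
The Hessian has a three-dimensional null space, so the maximum is nondegenerate.

Next we adjoin to $\Lambda_1$ one new frequency $\kappa=\kappa'+\kappa''$, with $\kappa'\in\Lambda_2$ and $\kappa''\in\Lambda_3$, together with its sign changes. There is an equivariant bilinear map $b:V_{\kappa'}\times V_{\kappa''}\to V_\kappa$ with $b(\mathbf e_{\kappa'},\mathbf e_{\kappa''})=\mathbf e_\kappa$: in each of the three factors, use the appropriate one of $uv$, $u\bar v$, $\bar uv$ and $\operatorname{Re}(u\bar v)$. Pad the first space by $V_\kappa$ and consider the invariant form
\[
\T_\varepsilon(\mathbf x,\mathbf y,\mathbf z)=\T(\mathbf x,\mathbf y,\mathbf z)+\varepsilon\langle\mathbf x_\kappa,b(\mathbf y_{\kappa'},\mathbf z_{\kappa''})\rangle ,
\]
where subscripts denote block components. By Lemma \ref{red}, for small $\varepsilon>0$ its maximum is nondegenerate and is attained on the translates of a point $\mathbf x\circ\mathbf y\circ\mathbf z$ near $\cU(0)$. This point is fixed by the reflections. Its factors, chosen close to the old ones, are then fixed up to sign, and hence fixed. So their block components are multiples of the vectors $\mathbf e$. The old components are nonzero by continuity. The new one is nonzero by the Lagrange condition
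\[
\|\T_\varepsilon\|_\sigma\,\mathbf x_\kappa=\varepsilon\, b(\mathbf y_{\kappa'},\mathbf z_{\kappa''}).
\]
Thus $\T_\varepsilon/\|\T_\varepsilon\|_\sigma$ is a torus tensor, and its kernel tends to $K$ as $\varepsilon\to0$. The same operation applies to $\Lambda_2$ and $\Lambda_3$.

It remains to express each step in $\Gamma\preceq\Gamma'$ by these operations. We have
\[
\Lambda_2^0+\Lambda_3^0=\Lambda_1^0+\{0,\pm(0,0,1)\},
\]
and cyclically. For $\kappa',\kappa''\in\Gamma$ this gives $\Lambda_1^0+\kappa'+\kappa''\subset\Lambda_2+\Lambda_3$, and likewise in the other modes. The vector $(0,0,1)$ is adjoined first in mode $1$, by the displayed identity, and then in modes $2$ and $3$ by adding an element of $\Lambda_3^0$ or $\Lambda_2^0$. The other basis vectors are treated in the same way.
\end{proof}

Three digits in base $d$ give a frequency range of order $d^3$. For $d\ge1$ let
\[
L_d=\{jd^e:0\le j\le d,\ e=0,1,2\},\qquad \Delta_d=\pm L_d\cup\pm(d^3-L_d),
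\]
and put $\Gamma_d=\Delta_d\times\{0\}^2$. Then $|\Delta_d|\le12d$ and $\{0\}\preceq\Gamma_d$. Every integer in $[0,d^3]$ is a sum $l$ of three elements of $L_d$, and each of $l$, $2d^3-l$ and $3d^3-l$ is a sum of three elements of $\Delta_d$. Therefore
\begin{equation}\label{digits}
\Omega(\Gamma_d)=\{-D,\dots,D\}\times\{-1,0,1\}^2,\qquad D=3d^3+1 .
\end{equation}

\subsection{Embedding of finite problems}
Let $K$ be a kernel, $Z\subset G$ a finite set, and $h$ a function on $Z$. A \emph{strict solution at level $\tau$} consists of a set $I\subseteq Z$ and weights $\alpha_z>0$, $z\in I$, such that $(K(z-z'))_{z,z'\in I}$ is nonsingular and
\begin{equation}\label{strict}
h-\sum_{z\in I}\alpha_zK_z\ \text{ equals $\tau$ on $I$ and is less than $\tau$ on $Z\setminus I$.}
\end{equation}
Its \emph{size} is $|I|$. These are strict optimality conditions for a nonnegative Lasso on $Z$. The following theorem turns them into values of $\rho$. The use of nondegenerate dual certificates to preserve the number of atoms follows Duval and Peyr\'e \cite{DP}.

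\begin{theorem}\label{embed}
Let $K$ be the kernel of a torus tensor of type $\Gamma$, let $\Gamma\preceq\Gamma'$, and let $n\ge4|\Gamma'|$. Let $h,P\in\Phi(\Omega(\Gamma'))$, where $P\ge0$ has a finite zero set $Z$ and a positive definite Hessian at each zero. Suppose that $(K,Z,h)$ has strict solutions of sizes $k_1,\dots,k_S\ge1$ at levels $\tau_1<\dots<\tau_S$. Then there are $0<\lambda_1<\dots<\lambda_S$ and a nonempty open set of tensors $\A\in\R^{n\times n\times n}$ with $\rho(\lambda_\nu)=k_\nu$ for every $\nu$.
\end{theorem}
\begin{proof}
There are finitely many levels, so each choice below can be made for all of them at once. We argue for one level $\tau$, with support $I=\{z_1,\dots,z_k\}$.

\emph{Step 1: changing the kernel.} The weights solve a nonsingular linear system, and all inequalities are strict. So a strict solution persists, with the same support and level, under small changes of $K$. By Lemma \ref{grow} we may assume that $K$ belongs to a torus tensor $\T$ of type $\Gamma'$, padded to size $n\times n\times n$.

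\emph{Step 2: from $Z$ to $G$.} We claim that for large $M$ there are points $g_j$ near $z_j$ and weights $\alpha_j>0$ such that
\[
F=h-MP-\sum_j\alpha_jK_{g_j}
\]
has maximum $\tau$ on $G$, attained exactly at $g_1,\dots,g_k$ and nondegenerately.

Put $g_j=z_j+\xi_j/M$ and consider the equations $F(g_j)=\tau$, $\nabla F(g_j)=0$ in the unknowns $(\alpha,\xi)$. The quantities $MP(g_j)$ and $M\nabla P(g_j)$ extend smoothly to $1/M=0$, with values $0$ and $\nabla^2P(z_j)\xi_j$. With $F_0=h-\sum_j\alpha_jK_{z_j}$, the limiting system is
\[
F_0(z_j)=\tau,\qquad \nabla^2P(z_j)\xi_j=\nabla F_0(z_j).
\]
It is linear, block triangular and invertible, and its $\alpha$ is the given one. The implicit function theorem provides a solution for large $M$, and $F+MP\to F_0$ in $C^2$.

Fix small disjoint balls around the points of $Z$ on which $\nabla^2P$ is uniformly positive definite. Choose them so that $F_0$ stays uniformly below $\tau$ on the balls around $Z\setminus I$. For large $M$ we have $F<\tau$ on those balls, and also outside all the balls. On the ball around $z_j$, the function $F$ is uniformly concave and has the critical point $g_j$. This proves the claim. Fix such an $M$, large enough that the $\cU(g_j)$ are linearly independent.

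\emph{Step 3: from $G$ to $\mathbb S$.} By \eqref{span}, there is $\cH$ with $\langle\cH,\cU(\cdot)\rangle=h-MP$. Put $\cC=\sum_j\alpha_j\cU(g_j)$, so that $F=\langle\cH-\cC,\cU(\cdot)\rangle$. Take any sequences $\delta\downarrow0$ and $\cH_\delta\to\cH$, and set
\[
\A=\T+\delta\cH_\delta,\qquad \lambda=1+\delta\tau,\qquad \cC_\delta=\B_\lambda/\delta .
\]
It suffices to show that eventually $\rho(\lambda)=k$. Indeed, one small $\delta$ then works for all tensors $\T+\delta\cH'$ with $\cH'$ in a neighborhood of $\cH$.

The solution of \eqref{prox} for the datum $\lambda\T$ is zero. The Lipschitz property gives $\|\cC_\delta\|_F\le\|\cH_\delta-\tau\T\|_F$, so $\cC_\delta$ is bounded. Let $\cC'$ be a limit point. Conditions \eqref{kkt} give
\begin{gather*}
\langle\cH_\delta-\cC_\delta,\cU(g)\rangle\le\tau\quad(g\in G),\\
\langle\T,\cC_\delta\rangle+\delta\langle\cH_\delta-\cC_\delta,\cC_\delta\rangle=(1+\delta\tau)\|\cC_\delta\|_* .
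\end{gather*}
The equality implies $\langle\T,\cC'\rangle=\|\cC'\|_*$, so $\cC'$ lies in the closed convex cone generated by $\cU(G)$. Since $\langle\T,\cC_\delta\rangle\le\|\cC_\delta\|_*$, it also implies $\langle\cH_\delta-\cC_\delta,\cC_\delta\rangle\ge\tau\|\cC_\delta\|_*$. In the limit,
\[
\langle\cH-\tau\T-\cC',\cU(g)\rangle\le0\quad(g\in G),\qquad \langle\cH-\tau\T-\cC',\cC'\rangle\ge0 .
\]
Thus $\cC'$ is the projection of $\cH-\tau\T$ onto that cone. By Step 2, $\cC$ satisfies the same conditions. Hence $\cC_\delta\to\cC$.

Apply Lemma \ref{red} to the residual $\A-\B_\lambda=\T+\delta(\cH_\delta-\cC_\delta)$. The function in \eqref{taylor} is $1+\delta(F+o(1))$ in $C^2(G)$. So the residual has at most one maximizer near each $\cU(g_j)$, and no others. By \eqref{kkt}, a nuclear decomposition of $\B_\lambda$ uses only these maximizers, whence $\rho(\lambda)\le k$. If fewer than $k$ sufficed along a subsequence, then $\cC$ would be a combination of a proper subset of the $\cU(g_j)$. This contradicts their independence and $\alpha_j>0$.
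\end{proof}

\begin{remark}
Step 3 shows that for $R\ge k_\nu$, every global minimizer of \eqref{cp} at $\lambda_\nu$ has exactly $k_\nu$ components once repeated ones are merged. Our examples therefore do not depend on which minimizer is selected.
\end{remark}

The last lemma of this section produces strict solutions from primal and dual solutions of a linear program.

\begin{lemma}\label{lp}
Let $p,\gamma,w$ be functions on $Z$, let $t\in\R$, and let $I\subseteq Z$ have a nonsingular kernel matrix. Suppose that, on $Z$:
\begin{enumerate}
\item[(a)] $p+t=\sum_{z\in I}\alpha_zK_z$ with all $\alpha_z>0$;
\item[(b)] $w=\gamma$ on $I$, and $w>\gamma$ on $Z\setminus I$;
\item[(c)] $w$ lies in the span of the constant $1$ and the functions $K_z$, $z\in I$.
\end{enumerate}
Then for small $\varepsilon>0$, the function $h=p+\varepsilon\gamma$ has a strict solution with support $I$ at a level $-t+O(\varepsilon)$.
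\end{lemma}
\begin{proof}
Write $w=s+\sum_{z\in I}\beta_zK_z$. Then
$h-\sum_{z\in I}(\alpha_z+\varepsilon\beta_z)K_z=-t+\varepsilon s+\varepsilon(\gamma-w)$.
\end{proof}

\section{Patterns of the estimated rank}

We now apply Theorem \ref{embed} to sets $Z$ lying on one circle. The first result shows that Theorem \ref{mono} has no analogue above rank one.

\begin{theorem}\label{pattern}
Let $k_1,\dots,k_S\ge2$ be integers with $\sum_\nu k_\nu\le3\lfloor n/48\rfloor^3$. There are $0<\lambda_1<\dots<\lambda_S$ and a nonempty open set of tensors $\A\in\R^{n\times n\times n}$ such that $\hat R(\lambda_\nu)=\min\{R,k_\nu\}$ for all $\nu$ and all $R$.
\end{theorem}
\begin{proof}
Let $d=\lfloor n/48\rfloor$ and $\Gamma=\Gamma'=\Gamma_d$. On the circle $\theta=\psi=0$, a kernel of this type satisfies $K(\omega)=1-a\omega^2+O(\omega^4)$ with $a>0$. For $\zeta>0$ and $1\le\nu\le S$, put
\[
\omega_\nu=\zeta\sqrt\nu,\qquad \tau_\nu=-2\nu+3a\zeta^2\nu^2,\qquad u_\nu=\tau_\nu+\nu(K_{\omega_\nu}+K_{-\omega_\nu}).
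\]
Expansion gives
\[
u_\nu(\pm\omega_i)=a\zeta^2\big((\nu-i)^2-i^2\big)+O(\zeta^4).
\]
Fix $\zeta$ so small that $\tau_1>\dots>\tau_S$ and that $u_i<u_\nu$ at $\pm\omega_i$ whenever $\nu\ne i$.

In $u_\nu$, replace $K_{\omega_\nu}$ by the average of $K_z$ over $k_{S+1-\nu}-1$ distinct points $z$ close to $\omega_\nu$. Let $I_\nu$ consist of these points and $-\omega_\nu$. By continuity, we still have $u_i<u_\nu$ on $I_i$ for $\nu\ne i$.

The set $Z=\bigcup_\nu I_\nu$ has at most $D$ points. By \eqref{digits}, its kernel matrix is nonsingular, and some $h\in\Phi(\Omega(\Gamma))$ agrees with $u_\nu$ on $I_\nu$ for every $\nu$. Then $I_\nu$ supports a strict solution at level $\tau_\nu$. Apply Theorem \ref{embed} with
\[
P=\prod_{z\in Z}(1-\cos(\omega-z))+(1-\cos\theta)+(1-\cos\psi),
\]
and then Lemma \ref{cap}.
\end{proof}

For example, \emph{increasing} the penalty can raise the estimate from $2$ to order $n^3$, the largest order possible.

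To obtain exponentially many jumps we use repeated doubling of a frequency. From now on $N=2^\mu$ and $\theta_j=2\pi j/N$. Let $J$ be the set of odd integers in $(-N/2,N/2)$, and put $s_j=\tan(\theta_j/2)$ for $j\in J$. Then
\begin{equation}\label{half}
\sin\theta_j=s_j(1+\cos\theta_j),\qquad (1+s_j^2)(1+\cos\theta_j)=2 .
\end{equation}

\begin{proposition}\label{three}
Let $\mu\ge3$ and $n\ge8\mu+12$. On a nonempty open set of tensors in $\R^{n\times n\times n}$, the function $\rho$ alternates between $2$ and $3$ at $2^{\mu-1}-1$ increasing values of $\lambda$.
\end{proposition}
\begin{proof}
Take $\Gamma=\{0\}$, $\Gamma'=\{0\}\times\{0,\pm1,\pm2,\pm4,\dots,\pm N\}\times\{0\}$, and
\[
P=(1-\cos\omega)+(1-\cos N\theta)+(1-\cos\psi).
\]
Thus $|\Gamma'|=2\mu+3$, and $Z$ consists of the $N$ angles $\theta_j$ on the circle $\omega=\psi=0$. There the kernel of Lemma \ref{grow} is $(1+\cos\theta)/2$. For $j\in J$ we have
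\[
K_{\theta_j}=\tfrac12(1+\cos\theta_j)(1+s_j\sin\theta)-\cos\theta_j\,K_\pi .
\]
For a large constant $M$, set
\[
p=\sin\theta+MK_\pi,\qquad
\gamma=-\big(1-\cos\tfrac{N\theta}2\big)-M\big(1+\cos\tfrac{N\theta}2\big)(1+\cos\theta).
\]
Let $i,i'\in J$ be positive with $i'\in\{i,i+2\}$. Put $I=\{\pi,\theta_i,\theta_{i'}\}$, $t=2/(s_i+s_{i'})$, and
\[
w=(s_is_{i'}-1)(1+\cos\theta)-(s_i+s_{i'})\sin\theta .
\]

We check the conditions of Lemma \ref{lp}. Condition (a) holds for large $M$, because
\[
p+t=\tfrac t2(1+s_i\sin\theta)+\tfrac t2(1+s_{i'}\sin\theta)+MK_\pi .
\]
For $j\in J$, \eqref{half} gives $(w-\gamma)(\theta_j)=(1+\cos\theta_j)(s_j-s_i)(s_j-s_{i'})$. At $\pi$ both $w$ and $\gamma$ vanish. At the other angles of even index, $w>\gamma$ for large $M$. This is (b). Condition (c) holds because $1$, $K_\pi$ and $K_{\theta_i}$ span the trigonometric polynomials of degree one.

There are $N/2-1$ choices of $(i,i')$. Ordered by $t$, their sizes alternate between $2$ and $3$. Theorem \ref{embed} completes the proof.
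\end{proof}

\section{Number of oscillations}

In this section we couple $m$ copies of the last example so that their numbers of jumps multiply. We describe a parametric linear program, place it on the torus, and then enlarge its swings.

\subsection{A chain of polygons}
Let $W$ be a finite-dimensional space, with finitely many functionals $\varphi_j\in W^*$ and \emph{costs} $\gamma_j\in\R$. We call $I$ an \emph{optimal basis} for a target $p\in W^*$ if:
\begin{itemize}
\item $(\varphi_j)_{j\in I}$ is a basis of $W^*$ in which $p$ has positive coordinates;
\item the vector $w$ with $\varphi_j(w)=\gamma_j$ for $j\in I$ satisfies $\varphi_j(w)>\gamma_j$ for $j\notin I$.
\end{itemize}
We call $w$ the \emph{dual solution}. Optimal bases persist under small changes of all the data, and under multiplication of any pair $(\varphi_j,\gamma_j)$ by a positive number.

The following program is a deformed product of polygons, in the manner of \cite{AZ}. Let $W^*=\R^m\otimes\R^2$, let $e_0,\dots,e_{m-1}$ be the standard basis of $\R^m$, and put $e_m=0$. For $j\in J$, let $b_j=0$ if $j\equiv1$ and $b_j=1$ if $j\equiv3\pmod4$. For $0\le\ell<m$ and $j\in J$, define
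\[
\varphi_{\ell j}=(e_\ell+\tfrac12b_je_{\ell+1})\otimes(1,s_j),\qquad
\gamma_{\ell j}=-\beta^\ell(1+s_j^2),\qquad q=e_0\otimes(1,0).
\]

\begin{lemma}\label{chain}
Let $\mu\ge7$ and $S=(N/32)^{m-1}$. There are $\beta>0$, $p\in W^*$, $j_*\in J$ and $t_1<\dots<t_S$ such that each target $p+t_\nu q$ has an optimal basis, and this basis contains $(m-1,j_*)$ exactly when $\nu$ is odd.
\end{lemma}
\begin{proof}
Choose two consecutive elements $j_\ell,j'_\ell$ of $J$ for each $\ell$. The corresponding $2m$ functionals form a block triangular basis. Write the $\ell$th block of its dual solution as $\beta^\ell(u_\ell,v_\ell)$, with $u_m=v_m=0$. Then
\[
\beta^{-\ell}\big(\varphi_{\ell j}(w)-\gamma_{\ell j}\big)
=1+s_j^2+u_\ell+s_jv_\ell+\tfrac12\beta b_j(u_{\ell+1}+s_jv_{\ell+1}).
\]
As $\beta\to0$ this tends to $(s_j-s_{j_\ell})(s_j-s_{j'_\ell})$, which is positive for the other $j$. Fix $\beta$ so small that every such basis satisfies the second condition of optimality.

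Take $p=e_0\otimes(0,2)+\sum_{\ell\ge1}e_\ell\otimes(2,2(-1)^\ell)$ and $t\in[1,2]$. A vector $r\in\R^2$ with positive first coordinate and slope in $[-5,5]$ is a nonnegative combination of two consecutive vectors $(1,s_j)$. Let $o(r)$ be the term with $b_j=1$. It depends continuously on $r$. Solving for $p+tq$ block by block amounts to decomposing the vectors
\begin{equation}\label{rec}
r_0=(t,2),\qquad r_{\ell+1}=(2,2(-1)^{\ell+1})-\tfrac12\,o(r_\ell).
\end{equation}
We claim that $r_\ell=(a,(-1)^\ell c)$ with $a\in[1,2]$ and $c\in[2,4]$. This holds for $\ell=0$. If it holds for $\ell$, the two adjacent slopes have the same sign, so $o(r_\ell)=(a',(-1)^\ell c')$ with $0\le a'\le a$ and $0\le c'\le c$. Then
\[
r_{\ell+1}=\big(2-\tfrac12a',\ (-1)^{\ell+1}(2+\tfrac12c')\big),
\]
which proves the claim.

Let $\sigma_\ell(t)$ be the absolute value of the slope of $r_\ell$. Suppose that $r_\ell$ has slope $s_j$. If $b_j=0$, then $o(r_\ell)=0$ and $\sigma_{\ell+1}=1$. If $b_j=1$, then $o(r_\ell)=r_\ell$ and $\sigma_{\ell+1}\ge3/(3/2)=2$.

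Call an interval a \emph{sweep} of $\sigma_\ell$ if $\sigma_\ell\le1$ at one endpoint and $\sigma_\ell\ge2$ at the other. The interval $[1,2]$ is a sweep of $\sigma_0$. Since $\arctan2-\pi/4>\pi/10$, at least $N/20-1\ge N/32+1$ of the slopes $s_j$ lie in $(1,2)$, and equally many lie in $(-2,-1)$. Consecutive slopes have different $b_j$. Start from the lower value of a sweep of $\sigma_\ell$ and mark the first time that each of these slopes is reached. The marked times cut out at least $N/32$ sweeps of $\sigma_{\ell+1}$. By induction, $\sigma_{m-1}$ has $S$ sweeps with disjoint interiors.

Let $s<s'<s''$ be consecutive slopes in $(1,2)$, and define $j_*$ by $s_{j_*}=(-1)^{m-1}s$. In the $\nu$th sweep choose $t_\nu$ with $\sigma_{m-1}(t_\nu)\in(s,s')$ if $\nu$ is odd, and $\sigma_{m-1}(t_\nu)\in(s',s'')$ if $\nu$ is even. Finally, perturb $p$ slightly so that no $p+t_\nu q$ lies in the span of $2m-1$ of the functionals. The recursion depends continuously on $p$, so the last slopes stay in the same open intervals. All $2m$ coefficients are now positive.
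\end{proof}

\subsection{Placing the chain on the torus}
On the torus, the functionals must be point evaluations. The direction $q$ is not ours to choose either: by Lemma \ref{lp}(a) it must correspond to the constant function, and hence to the mean value. Both requirements are met by a rescaling of monomials of the kind used in Viro's patchworking \cite{Vi}.

Let $m=2D+1$. Let $\Phi_1$ be the $3m$-dimensional space of trigonometric polynomials of degree at most $D$ in $\omega$ and at most $1$ in $\theta$. Let $W\subset\Phi_1$ consist of those that vanish on the circle $\theta=\pi$.

\begin{lemma}\label{place}
There are $2m$ distinct angles $\omega_{\ell,b}$, with $0\le\ell<m$ and $b\in\{0,1\}$, such that the conclusion of Lemma \ref{chain} holds on $W$ with the following data. The functionals are the evaluations at $z_{\ell j}=(\omega_{\ell,b_j},\theta_j)$, the cost of $z_{\ell j}$ depends only on $(\ell,b_j)$, and $q$ is the mean value.
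\end{lemma}
\begin{proof}
For $\eta>0$, the functions $f_i=\eta^{i^2}\sin^i(\omega/2)\cos^{2D-i}(\omega/2)$, $0\le i\le2D$, form a basis of the trigonometric polynomials of degree at most $D$. We use the coordinates $(u_i,v_i)$ on $W$ given by
\[
w=\sum_if_i(\omega)\big(u_i(1+\cos\theta)+v_i\sin\theta\big).
\]
Define angles in $(0,\pi)$ by $\tan(\omega_{\ell,0}/2)=\eta^{-2\ell}$ and $\tan(\omega_{\ell,1}/2)=\frac12\eta^{-2\ell-1}$. Then
\[
\frac{f_i(\omega_{\ell,0})}{f_\ell(\omega_{\ell,0})}=\eta^{(i-\ell)^2},\qquad
\frac{f_i(\omega_{\ell,1})}{f_\ell(\omega_{\ell,1})}=2^{\ell-i}\eta^{(i-\ell)(i-\ell-1)} .
\]
So evaluation at $z_{\ell j}$, divided by the positive number $f_\ell(\omega_{\ell,b_j})(1+\cos\theta_j)$, tends to $\varphi_{\ell j}$ as $\eta\to0$. The mean value tends to $\mean(f_0)\,e_0\otimes(1,0)$, where $\mean(f_0)>0$ does not depend on $\eta$. For small $\eta$ all the optimal bases persist, after a common rescaling of the $t_\nu$. By \eqref{half}, the rescaled cost of $z_{\ell j}$ is $-2\beta^\ell f_\ell(\omega_{\ell,b_j})$.
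\end{proof}

\subsection{Enlarging the swings}
All bases in Lemma \ref{place} have the same size. We now use the third angle $\psi$ to make one point bring $3m$ others with it whenever it is active.

\begin{theorem}\label{lower}
Let $d\ge2$, $\mu\ge7$, $m=6d^3+3$ and $n\ge2500d+8\mu$. On a nonempty open set of tensors in $\R^{n\times n\times n}$, the function $\rho$ alternates between $6m$ and $9m$ at $2^{(\mu-5)(m-1)}$ increasing values of $\lambda$.
\end{theorem}
\begin{proof}
Let $K$ be a kernel of type $\Gamma_d$ and let $\Phi=\Phi(\Omega(\Gamma_d))$. By \eqref{digits}, $m=2D+1$ and $\dim\Phi=9m$. Take $p$, $t_\nu$, the costs $\gamma$ and the optimal bases $I_\nu$ from Lemma \ref{place}. Put $z_*=z_{m-1,j_*}$.

\emph{Step 1: the points.} Choose $m$ further distinct angles $\omega'_i$, different from all $\omega_{\ell,b}$. Let $Y=\{\omega'_1,\dots,\omega'_m\}\times\{0,\pi/2,\pi\}$. Interpolation gives
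\[
w(z_*)=\sum_{y\in Y}c_yw(y)\qquad(w\in\Phi_1).
\]
Each $c_y$ is a product of values of two univariate Lagrange polynomials away from their nodes, so $c_y\ne0$. For small $\chi,\zeta>0$ we use the following points of $G$.
\[
\begin{array}{lll}
\text{name}&\text{points}&\text{cost}\\ \hline
\text{anchors}&(\omega'_i,\pi,0),\ \text{and }(y,\pi)\text{ for }y\in Y&0\\
\text{chain}&(z_{\ell j},0)&\gamma(z_{\ell j})\\
\text{trigger}&(z_*,\zeta)&\gamma(z_*)+\chi(1+\sum_y|c_y|)\\
\text{followers}&(y,\pi+\zeta\sgn c_y)\text{ for }y\in Y&-\chi
\end{array}
\]
Write each $w\in\Phi$ as
\[
w=w_+\frac{1+\cos\psi}2+w_-\frac{1-\cos\psi}2+w_0\frac{\sin\psi}{\sin\zeta},\qquad w_+,w_-,w_0\in\Phi_1 .
\]
The $4m$ anchor evaluations are independent. Their common kernel is the space $\widetilde W=\{w_+\in W,\ w_-=0\}$ of dimension $5m$. In the coordinates $(w_+,w_0)$ on $\widetilde W$, the chain evaluations are $w_+(z_{\ell j})$. As $\zeta\to0$, the trigger and follower evaluations tend to
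\begin{equation}\label{lim}
w_+(z_*)+w_0(z_*)\qquad\text{and}\qquad-\sgn(c_y)\,w_0(y).
\end{equation}
The targets on $\widetilde W$ are $p(w_+)+t_\nu\mean(w_+)=p(w_+)+2t_\nu\mean(w)$.

\emph{Step 2: the supports.} Let $\nu$ be odd, so that $z_*\in I_\nu$, with weight $\alpha_*$ say. Replace $z_*$ by the trigger and all $3m$ followers. With the limits \eqref{lim}, this gives a basis of $\widetilde W^*$. The target is represented by giving weight $\alpha_*$ to the trigger and weights $\alpha_*|c_y|$ to the followers. The dual solution satisfies
\[
w_0(y)=\chi\sgn c_y,\qquad w_+(z_*)=\gamma(z_*)+\chi,\qquad w_+=\gamma\ \text{on }I_\nu\setminus\{z_*\}.
\]
For small $\chi>0$, all remaining inequalities are strict, including the one at $(z_*,0)$. So this basis is optimal, and it stays optimal for small $\zeta>0$.

Let $\nu$ be even. We keep the chain points of $I_\nu$ and their weights, which represent the target exactly for every $\zeta$. We take for $w_+$ the old dual solution and put $w_0=0$. Since $w_+(z_*)>\gamma(z_*)$ and $0>-\chi$, the inequalities at the trigger and the followers are strict when first $\chi$ and then $\zeta$ is small. Fix $\chi$ and $\zeta$ that work for all $\nu$.

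Extend the functional $p(w_+)$ from $\widetilde W$ to a functional $\tilde p$ on $\Phi$. For each $\nu$, the difference between $\tilde p+2t_\nu\mean$ and the representation just found vanishes on $\widetilde W$. It is therefore a combination of anchor evaluations. Adding a large multiple of their sum to $\tilde p$ makes these coefficients positive for all $\nu$. Thus $\tilde p+2t_\nu\mean$ is a positive combination of independent evaluations at a set $\tilde I_\nu$, where
\[
|\tilde I_\nu|=9m\quad(\nu\text{ odd}),\qquad |\tilde I_\nu|=6m\quad(\nu\text{ even}).
\]
Apply this identity to $K_g$ and regard the result as a function of $g$. This gives condition (a) of Lemma \ref{lp}, with the function $g\mapsto\tilde p(K_g)$ in $\Phi$ and with $t=2t_\nu\mean(K)$. Note that $\mean(K)>0$.

Condition (c) also holds. For odd $\nu$, the functions $K_z$, $z\in\tilde I_\nu$, span $\Phi$. For even $\nu$, all points of $\tilde I_\nu$ have $\psi\in\{0,\pi\}$, so these $6m$ independent functions are even in $\psi$. They span the subspace of all even functions in $\Phi$, which contains $w$ because $w_0=0$.

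\emph{Step 3: the grid.} Let $Z_\omega$ consist of the $3m$ angles $\omega_{\ell,b}$ and $\omega'_i$, and let $Z_\psi=\{0,\zeta,\pi,\pi\pm\zeta\}$. Put
\[
P=\prod_{a\in Z_\omega}(1-\cos(\omega-a))+(1-\cos N\theta)+\prod_{a\in Z_\psi}(1-\cos(\psi-a)).
\]
Its zeros are nondegenerate and form a product grid $Z$ containing all points of the table.

Fix $(\omega,\psi)\in Z_\omega\times Z_\psi$. The points of the table on this $\theta$-circle all have the same cost. They form either a set of at most three points or a residue class of $j$ modulo $4$. In both cases they are the zeros, on the grid, of a nonnegative trigonometric polynomial $Q(\theta)$ with frequencies in $\{0,\pm1,\pm2,\pm3,\pm N/4\}$. Indeed, take a product of at most three factors $1-\cos(\theta-\theta_j)$ in the first case, and $1-\cos\frac N4(\theta-\theta_j)$ in the second.

Define $\gamma$ on this circle as the common cost (zero if there are no points) minus $MQ$. For large $M$, condition (b) of Lemma \ref{lp} holds on all of $Z$, for every $\nu$. Interpolation extends $\gamma$ to a trigonometric polynomial with the same $\theta$-frequencies, of degree at most $3m$ in $\omega$ and at most $2$ in $\psi$.

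Finally, let
\begin{align*}
\Gamma'=\Gamma_d&\cup\big(\Delta_{2d}\times\{0,\pm1,\pm N/4\}\times\{0,\pm1,\pm2\}\big)\\
&\cup\big(\{0\}\times\{\pm1,\pm2,\pm4,\dots,\pm N\}\times\{0\}\big).
\end{align*}
We have $\Gamma_d\preceq\Gamma'$, by adjoining the points on the axes first and their sums afterwards. Since $3m\le3(2d)^3$, both $P$ and $\gamma$ lie in $\Phi(\Omega(\Gamma'))$. Also $4|\Gamma'|\le4(612d+2\mu+2)\le n$. Lemma \ref{lp} and Theorem \ref{embed} now give the result.
\end{proof}

\subsection{The worst case}
Combining the upper and lower bounds answers the question of the introduction.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. Let $n\ge10^4$, $R\ge3$ and $R_*=\min\{R,n^3\}$.
\begin{enumerate}
\item[(i)] For every $\A\in\R^{n\times n\times n}$, the estimated rank $\hat R(\lambda)$ has at most $2^{CnR_*}$ points of discontinuity.
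\item[(ii)] There are an integer $k\ge cR_*$ and a nonempty open set of tensors for which $\hat R(\lambda)$ alternates between $2k$ and $3k$ at $2^{cnR_*}$ or more increasing values of $\lambda$.
\end{enumerate}
In particular, the nuclear rank of the solution of \eqref{prox} has $2^{\Theta(n^4)}$ jumps in the worst case.
\end{theorem}
\begin{proof}
Part (i) is Theorem \ref{upper}. For $3\le R<648$, part (ii) follows from Proposition \ref{three} and Lemma \ref{cap}, with $k=1$ and $\mu=\lfloor(n-12)/8\rfloor$. For $R\ge648$, take
\[
d=\big\lfloor\min\{(R/81)^{1/3},\,n/5000\}\big\rfloor\ge2,\qquad \mu=\lfloor n/16\rfloor .
\]
Then $9m\le81d^3\le R$, and $m$ is at least a constant multiple of $R_*$. Apply Theorem \ref{lower} and Lemma \ref{cap}, with $k=3m$. The last assertion is the case $R=n^3$.
\end{proof}

\begin{remark}
In \cite{WN}, $R$ is meant to be an upper bound for the rank of $\A$. This does not prevent the oscillation. Each operation in Lemma \ref{grow} adds a tensor of bounded rank, so $\T$ has rank $O(n)$. In Theorem \ref{lower}, the function $h-MP$ has $O(m)$ frequencies. Each of them is realized on a single triple of blocks $V_\kappa$, so $\cH$ can be chosen of rank $O(m)$. Hence, when $R$ exceeds a suitable constant multiple of $n$, part (ii) holds with a smaller $c$ for an open set containing a tensor of rank at most $R$.
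\end{remark}

\section{Conclusion and future work}

We have described how the rank estimate of \eqref{cp} can depend on the penalty. It is monotone when at most two components are allowed. With more components it can follow any prescribed pattern above rank one, and its worst-case number of jumps is $2^{\Theta(n\min\{R,n^3\})}$. These effects occur for global minimizers, so they belong to the model and not to any algorithm used to solve it.

Our results concern the worst case. The oscillations we construct lie in a short interval of $\lambda$. We have not estimated the size of the open sets or optimized the constants, and nothing here contradicts the trend seen on random tensors in \cite{WN}. For the Lasso, random perturbation of the data makes the path polynomially long \cite{LS}. It remains open whether the same holds for \eqref{cp}, and what the smallest format is in which the estimated rank can rise.

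\end{document}
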